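# Jumps of the augmented Lagrangian trust region step as the penalty parameter varies

Claude

*Autonomous unpublished manuscript*

The augmented Lagrangian trust region method of Wang and Yuan obtains its trial step by minimizing a possibly nonconvex quadratic model in a Euclidean ball. We ask how many times this step has to jump when the penalty parameter varies and all other data are fixed. For exact steps, with $n$ variables and a constraint Jacobian of rank $r$, the worst case is exactly $nr-r(r-1)/2$ jumps. This is also the largest number of intervals of the feasibility tolerance on which the Celis–Dennis–Tapia subproblem has a duality gap. Steps that achieve only a fraction $\beta\in(0,1)$ of the optimal model reduction must also jump in general. On a compact parameter interval where that reduction is positive and varies by a factor of at most $R$, the worst case over all dimensions is $\sqrt\beta\,\ln R/(1-\beta)$ jumps, up to absolute multiplicative and additive constants.

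**Keywords:** equality constraints; augmented Lagrangian; trust region subproblem; penalty parameter; hard case; duality gap

**AMS Subject Classification:** 90C30; 90C20; 90C31

## 1. Introduction

The setting of this paper is the equality constrained problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Fix an iterate $x$ and a multiplier estimate $\lambda$. Let $c$ and $A$ be the value and the Jacobian of the constraints at $x$. Let $g=\nabla f(x)-A^{\mathsf T}\lambda$, and let the symmetric matrix $B$ be the Hessian of the Lagrangian or an approximation to it. We allow $B$ to be indefinite.

The linearized constraints need not have a solution inside a trust region. Celis, Dennis and Tapia [4] therefore relax them, which gives the CDT subproblem

$$\min_d\ g^{\mathsf T}d+\tfrac12d^{\mathsf T}Bd\quad\text{s.t.}\quad \|c+Ad\|\le\xi,\quad \|d\|\le\Delta. \tag{2}$$

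Niu and Yuan [14] penalize them instead, and solve

$$\min_d\ q_\sigma(d):=g^{\mathsf T}d+\tfrac12d^{\mathsf T}Bd+\tfrac\sigma2\|c+Ad\|^2\quad\text{s.t.}\quad\|d\|\le\Delta. \tag{3}$$

Wang and Yuan [16] build a globally convergent augmented Lagrangian trust region (ALTR) method on (3). They use the predicted reduction to decide when $\sigma$ should grow. As a trial step they allow any $s$ with

$$\|s\|\le\Delta,\qquad q_\sigma(0)-q_\sigma(s)\ge\beta\Big[q_\sigma(0)-\min_{\|d\|\le\Delta}q_\sigma(d)\Big], \tag{4}$$

where $\beta\in(0,1)$ is a constant.

How does this step depend on $\sigma$? The question arises whenever $\sigma$ is tuned at a fixed iterate, as in steering rules [3,6], or a step is continued from one value of $\sigma$ to another. A strictly convex model gives a continuous path of steps, but a nonconvex model can give jumps. One might expect only a few, since $\|c+As\|$ is monotone in $\sigma$ for exact steps, and (3) has at most one local nonglobal minimizer [12]. One might also expect a small $\beta$ to remove them. We show that both expectations fail.

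Several lines of earlier work come close to this question. Jumps in general parametric programs are discussed in [9]. Problem (3) is a partial Lagrangian relaxation of (2), and the results of Yuan [17] show that this relaxation need not be exact. Ai and Zhang [1] characterize strong duality for (2). Consolini and Locatelli [5] work directly with the family (3), and relate a duality gap to the presence of two global solutions. These results concern one value of $\xi$ and do not count the gaps.

On the algebraic side, the so-called hard case of (3) leads to a rectangular two-parameter eigenvalue problem. Generic problems of that size have $n(n+1)/2$ complex eigenvalues [10,15]. This count ignores the rank of $A$ and excludes degenerate data. It also does not tell us how many eigenvalues can be real and correspond to global minimizers. Finally, the sizes of exact and approximate solution paths have been studied for convex problems [8,11]. We know of no earlier count of the jumps of (3).

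**Contributions.** Put
$$N(n,r)=nr-\tfrac12r(r-1).$$
Firstly, for arbitrary data with $\operatorname{rank}A=r$, we prove that exact solutions of (3) can be chosen continuously in $(\sigma,\Delta)$ outside at most $N(n,r)$ values of $\sigma$. Secondly, we show that this bound is attained for all $1\le r\le n$. For $r<n$ it is attained with the least-squares multiplier, arbitrarily close to a solution of (1) that satisfies the linear independence constraint qualification (LICQ) and the second-order sufficient condition. It follows that $N(n,r)$ is also the maximum number of intervals of strictly feasible $\xi$ on which (2) has a duality gap. Thirdly, we determine the worst-case number of jumps forced by (4), up to absolute constants and over all dimensions, in terms of $\beta$ and the range of the optimal reduction.

**Notations.** All norms are Euclidean, and a solution of (3) always means a global solution. We write
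$$H(\sigma)=B+\sigma A^{\mathsf T}A,\qquad b(\sigma)=g+\sigma A^{\mathsf T}c,\qquad h(d)=\|c+Ad\|,$$
and call $h(d)$ the residual of $d$. The model reduction and its optimal value are
$$G_\sigma(d)=q_\sigma(0)-q_\sigma(d)=-b(\sigma)^{\mathsf T}d-\tfrac12d^{\mathsf T}H(\sigma)d,\qquad P(\sigma)=\max_{\|d\|\le\Delta}G_\sigma(d).$$
The argument $\sigma$ is dropped when it is clear. The space of real symmetric $n\times n$ matrices is $\mathbb S$.

**Organizations.** Section 2 gives definitions and two basic facts. Exact steps and the CDT subproblem are treated in Section 3, and inexact steps in Section 4. Section 5 contains a small example, and Section 6 concludes.

## 2. Problem description

**Definition 2.1** *Fix the data $(B,A,g,c)$, the radius $\Delta>0$ and an interval $\mathcal I\subseteq(0,\infty)$. A $\beta$-path is a map $s:\mathcal I\to\mathbb R^n$ such that $s(\sigma)$ satisfies (4) for every $\sigma\in\mathcal I$. It is an exact path if $\beta=1$. A jump of a path is a point at which it is discontinuous.*

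We use the classical optimality conditions for trust region subproblems [7,13].

**Lemma 2.2** *A point $d$ with $\|d\|\le\Delta$ solves (3) if and only if there is $\nu\ge0$ such that*
$$(H+\nu I)d=-b,\qquad H+\nu I\succeq0,\qquad \nu(\Delta-\|d\|)=0. \tag{5}$$
*A multiplier $\nu$ that satisfies (5) for one solution does so for every solution.*

Thus the solution set is the intersection of an affine subspace with a sphere or a ball. It is connected unless it consists of exactly two points.

**Lemma 2.3** *If $d$ and $d'$ solve (3) for $\sigma<\sigma'$ and the same radius, then $h(d')\le h(d)$. If (3) has two solutions with different residuals at some $\bar\sigma>0$, then every exact path on $(0,\infty)$ jumps at $\bar\sigma$.*

*Proof* Adding $q_\sigma(d)\le q_\sigma(d')$ and $q_{\sigma'}(d')\le q_{\sigma'}(d)$ gives $(\sigma'-\sigma)(h(d')^2-h(d)^2)\le0$. In the second situation, the residual along an exact path is therefore at least the larger value for $\sigma<\bar\sigma$, and at most the smaller value for $\sigma>\bar\sigma$. ∎

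## 3. Jumps of exact steps

### 3.1 *An upper bound for arbitrary data*

Let $r=\operatorname{rank}A$, and define
$$\mathcal K(\sigma)=\operatorname{span}\{b,Hb,\dots,H^{n-1}b\},\qquad \mathcal U(\sigma)=\mathcal K(\sigma)^\perp .$$
Both subspaces are invariant under $H(\sigma)$. Every eigenvector of $H$ that is orthogonal to $b$ lies in $\mathcal U$. To detect changes in $\mathcal U$, we use the linear map on $\mathbb S$ given by
$$\mathcal L(\sigma)X=\big(H(\sigma)X-XH(\sigma),\ Xb(\sigma)\big),\qquad \mathcal X(\sigma)=\ker\mathcal L(\sigma).$$
This map is affine in $\sigma$. Passing to symmetric matrices in this way is a version of the compression technique for rectangular eigenvalue problems [2,10]. Here we must also allow $\mathcal L(\sigma)$ to be singular for every $\sigma$.

A symmetric matrix belongs to $\mathcal X$ exactly when it commutes with $H$ and vanishes on $\mathcal K$. So every member of $\mathcal X$ has its range in $\mathcal U$, and the orthogonal projector onto $\mathcal U$ is a member. Moreover,
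$$\dim\mathcal X(\sigma)=\sum_i\tfrac12m_i(m_i+1), \tag{6}$$
where the $m_i$ are the multiplicities of the distinct eigenvalues of $H|_{\mathcal U}$.

Let $\Sigma_0$ be the set of $\sigma>0$ at which $\dim\mathcal X(\sigma)$ exceeds its minimum over $(0,\infty)$. Let $\mathcal Z=\{X\in\mathbb S:AX=0\}$. The codimension of $\mathcal Z$ in $\mathbb S$ is
$$\tfrac12n(n+1)-\tfrac12(n-r)(n-r+1)=N(n,r).$$

**Lemma 3.1** *We have $|\Sigma_0|\le N(n,r)$. The inequality is strict if $\mathcal X(\hat\sigma)\not\subseteq\mathcal Z$ for some positive $\hat\sigma\notin\Sigma_0$.*

*Proof* Fix a positive $\hat\sigma\notin\Sigma_0$ and put $\hat{\mathcal X}=\mathcal X(\hat\sigma)$. Choose a complement $\mathcal W_0$ of $\hat{\mathcal X}\cap\mathcal Z$ in $\mathcal Z$, and a complement $\mathcal W_1$ of $\hat{\mathcal X}+\mathcal Z$ in $\mathbb S$. Then $\mathcal W=\mathcal W_0\oplus\mathcal W_1$ is a complement of $\hat{\mathcal X}$, so $\mathcal L(\hat\sigma)$ is injective on $\mathcal W$.

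Write the matrix of $\mathcal L(\sigma)|_{\mathcal W}$ in a basis adapted to this sum, and select a maximal minor that is nonzero at $\hat\sigma$. For $X\in\mathcal Z$ we have $AX=0$ and $XA^{\mathsf T}=0$, so $\mathcal L(\sigma)X$ does not depend on $\sigma$. The minor is therefore a nonzero polynomial in $\sigma$ of degree at most
$$\dim\mathcal W_1=\operatorname{codim}(\hat{\mathcal X}+\mathcal Z).$$
If $\sigma\in\Sigma_0$, then $\dim\mathcal X(\sigma)>\operatorname{codim}\mathcal W$. Hence $\mathcal X(\sigma)\cap\mathcal W\ne\{0\}$ and the minor vanishes. Both claims follow. ∎

**Lemma 3.2** *Let $\Omega$ be a component of $(0,\infty)\setminus\Sigma_0$. On $\Omega$, the subspace $\mathcal U(\sigma)$ has constant dimension and a continuous orthogonal projector. If this dimension is positive, then the least eigenvalue $\mu_U(\sigma)$ of $H|_{\mathcal U}$ has a unit eigenvector $v_U(\sigma)\in\mathcal U(\sigma)$ that is continuous on $\Omega$.*

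*Proof* The rank of $\mathcal L(\sigma)$ is constant on $\Omega$, so its kernel varies continuously. Fix $\hat\sigma\in\Omega$. The projector onto $\mathcal U(\hat\sigma)$ is then the limit of matrices $X(\sigma)\in\mathcal X(\sigma)$ as $\sigma\to\hat\sigma$. For $\sigma$ near $\hat\sigma$ this gives
$$\dim\mathcal U(\sigma)\ge\operatorname{rank}X(\sigma)\ge\dim\mathcal U(\hat\sigma).$$
The opposite inequality holds because the rank of $[b,Hb,\dots,H^{n-1}b]$ is lower semicontinuous. So this rank is constant on $\Omega$, which proves the first assertion.

Near $\hat\sigma$, distinct eigenvalues of $H|_{\mathcal U}$ cannot merge. A multiple eigenvalue cannot split either, since that would strictly decrease (6). The eigenspace of $\mu_U$ in $\mathcal U$ therefore has constant dimension and varies continuously. A vector bundle over an interval is trivial, so it has a continuous unit section. ∎

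**Theorem 3.3** *For arbitrary data with $\operatorname{rank}A=r$, there are a set $\Sigma\subset(0,\infty)$ with $|\Sigma|\le N(n,r)$ and a continuous map*
$$s:\big((0,\infty)\setminus\Sigma\big)\times(0,\infty)\to\mathbb R^n$$
*such that $s(\sigma,\Delta)$ solves (3). In particular, for every radius there is an exact path on $(0,\infty)$ with at most $N(n,r)$ jumps.*

*Proof* Fix a component $\Omega$ as in Lemma 3.2. We first solve (3) with $d$ restricted to $\mathcal K(\sigma)$. Let $d_K$ be a solution and $\nu_K$ its multiplier, with $d_K=0$ and $\nu_K=0$ if $\mathcal K=\{0\}$.

The matrix $H+\nu_KI$ is positive definite on $\mathcal K$. Indeed, by (5), a null vector in $\mathcal K$ would be an eigenvector of $H$ orthogonal to $b$, and would lie in $\mathcal U$. Hence $d_K$ is unique. So is $\nu_K$, because $d_K\ne0$ when $\mathcal K\neq\{0\}$. We have $\nu_K\le\|H\|+\|b\|/\Delta$, and the conditions (5) on $\mathcal K(\sigma)$ pass to limits by Lemma 3.2. Thus $(d_K,\nu_K)$ is continuous on $\Omega\times(0,\infty)$.

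If $\mathcal U=\{0\}$ on $\Omega$, we take $s=d_K$. Otherwise put $\nu=\max\{\nu_K,-\mu_U\}$, and let $p\in\mathcal K$ solve $(H+\nu I)p=-b$. Then $p$ is continuous, $\|p\|\le\|d_K\|\le\Delta$, and $H+\nu I\succeq0$ on $\mathbb R^n$. Let
$$\sigma_*=\inf\{\sigma>0:H(\sigma)\succeq0\}\in[0,\infty],$$
and set
$$s=\begin{cases}p+\sqrt{\Delta^2-\|p\|^2}\;v_U,&\sigma<\sigma_*,\\[2pt] d_K,&\sigma\ge\sigma_*.\end{cases} \tag{7}$$

We check that $s$ is a solution. If $\sigma\ge\sigma_*$, then $(d_K,\nu_K)$ satisfies (5) in $\mathbb R^n$. If $\sigma<\sigma_*$, then $\nu>0$ and $\|s\|=\Delta$. In this case either $\nu=\nu_K$, so that $\|p\|=\Delta$ and $s=p$, or $(H+\nu I)v_U=0$. Both possibilities give (5).

The map (7) is continuous except possibly at $\sigma_*$. We may take $\Sigma=\Sigma_0$ unless $\sigma_*$ belongs to a component $\Omega$. If it does, there are two cases.

*Case 1* $\mathcal X(\sigma_*)\not\subseteq\mathcal Z$. By Lemma 3.1, the set $\Sigma=\Sigma_0\cup\{\sigma_*\}$ has at most $N(n,r)$ elements.

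*Case 2* $\mathcal X(\sigma_*)\subseteq\mathcal Z$. Then $\mathcal U(\sigma_*)\subseteq\ker A$. For $w\in\mathcal U(\sigma_*)$ and every $\sigma$, it follows that $H(\sigma)w=H(\sigma_*)w$ and $b(\sigma)^{\mathsf T}w=0$. Hence $\mathcal U(\sigma_*)\subseteq\mathcal U(\sigma)$, with equality on $\Omega$ by Lemma 3.2. Since $H(\sigma_*)\succeq0$, the matrix $H(\sigma)$ is positive semidefinite on $\mathcal U(\sigma)$ throughout $\Omega$. So $d_K$ solves (3) on all of $\Omega$. We take $s=d_K$ there and $\Sigma=\Sigma_0$. ∎

If $\mathcal K(\sigma)=\mathbb R^n$ for some $\sigma>0$, the proof also shows how to locate the jumps. The commutator in $\mathcal L$ is skew-symmetric, so $\mathcal L$ is then a regular square pencil of order $n(n+1)/2$. Away from its eigenvalues, the solution of (3) is unique and continuous.

### 3.2 *Sharpness of the bound*

Let $\mu(\sigma)$ be the least eigenvalue of $H(\sigma)$. We call $\bar\sigma>0$ a *crossing* if $\mu(\bar\sigma)$ is a simple eigenvalue and
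$$\psi(\sigma)=b(\sigma)^{\mathsf T}v(\sigma)$$
has a simple zero at $\bar\sigma$. Here $v(\sigma)$ is a smooth local eigenvector for $\mu(\sigma)$, whose normalization does not matter.

By the implicit function theorem, crossings persist under small changes of the data. They are unchanged if a multiple of $I$ is added to $B$, or if $(g,c)$ is multiplied by a nonzero number.

**Lemma 3.4** *Let $\bar\sigma$ be a crossing with unit eigenvector $v$, and let $p\perp v$ solve $(H-\mu I)p=-b$ at $\bar\sigma$. Then $\mu'(\bar\sigma)>0$. If $\mu(\bar\sigma)<0$ and $\|p\|<\Delta$, then (3) has exactly the two solutions $p\pm\theta v$ at $\bar\sigma$, where $\theta=\sqrt{\Delta^2-\|p\|^2}$, and their residuals differ.*

*Proof* Differentiating $(H-\mu I)v=0$ gives
$$(H-\mu I)v'=-(A^{\mathsf T}A-\mu'I)v,\qquad \mu'=\|Av\|^2 .$$
Therefore
$$0\ne\psi'(\bar\sigma)=c^{\mathsf T}Av-p^{\mathsf T}(H-\mu I)v'=(c+Ap)^{\mathsf T}Av .$$
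In particular $Av\ne0$, so $\mu'(\bar\sigma)>0$. Lemma 2.2 with $\nu=-\mu$ identifies the solutions. Finally,
$$h(p+\theta v)^2-h(p-\theta v)^2=4\theta\psi'(\bar\sigma)\ne0. \qquad∎$$

The next lemma adds one variable and one constraint. It keeps the old crossings and creates as many new ones as there are variables.

**Lemma 3.5** *Suppose that data $(B,A,g,c)$ in $k$ variables have $g\ne0$ and at least $M$ crossings. The matrix $A$ may have no rows. Then there are data in $k+1$ variables with at least $M+k+1$ crossings and with*
$$A^+=\begin{pmatrix}A&0\\0&\sqrt\gamma\end{pmatrix},\qquad g^+=\begin{pmatrix}g\\0\end{pmatrix}$$
*for some $\gamma>0$.*

*Proof* Since $g\neq0$, the determinant of $[g,Bg,\dots,B^{k-1}g]$ is a nonzero polynomial in the symmetric matrix $B$. After a small perturbation of $B$, which preserves $M$ crossings, we may assume that it does not vanish. Then $B$ has eigenvalues $\alpha_1<\dots<\alpha_k$, and its orthonormal eigenvectors $z_j$ satisfy $g^{\mathsf T}z_j\ne0$.

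Choose $\zeta_0<\dots<\zeta_k<\alpha_1$, and expand in partial fractions:
$$F_0(\zeta):=\frac{\prod_{i=0}^k(\zeta-\zeta_i)}{\prod_{j=1}^k(\zeta-\alpha_j)}=\zeta-\tau+\sum_{j=1}^k\frac{\rho_j}{\zeta-\alpha_j}.$$
Comparing coefficients gives $\tau=\zeta_0+\sum_{j=1}^k(\zeta_j-\alpha_j)<\zeta_0$. With $u=\sum_j\rho_jz_j/(g^{\mathsf T}z_j)$ we have
$$F_0(\zeta)=\zeta-\tau-g^{\mathsf T}(B-\zeta I)^{-1}u. \tag{8}$$

Take $A^+$ and $g^+$ as stated, and put
$$B^+=\begin{pmatrix}B&\varepsilon u\\ \varepsilon u^{\mathsf T}&\tau\end{pmatrix},\qquad c^+=\begin{pmatrix}c\\ \varepsilon\sqrt\gamma\end{pmatrix}.$$
Then
$$H^+(\sigma)=\begin{pmatrix}H(\sigma)&\varepsilon u\\ \varepsilon u^{\mathsf T}&\tau+\gamma\sigma\end{pmatrix},\qquad b^+(\sigma)=\begin{pmatrix}b(\sigma)\\ \varepsilon\gamma\sigma\end{pmatrix}.$$
We choose $\gamma$ first and $\varepsilon$ afterwards.

Define
$$F(\zeta,\eta)=\zeta-\tau-b(\sigma)^{\mathsf T}(H(\sigma)-\zeta I)^{-1}u,\qquad\text{where }\sigma=\eta(\zeta-\tau).$$
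This function is smooth near each $(\zeta_i,0)$, and $F(\cdot,0)=F_0$ by (8). For large $\gamma$, the function $F(\cdot,1/\gamma)$ thus has distinct simple zeros $\tilde\zeta_i$, which tend to $\zeta_i$ as $\gamma\to\infty$. The numbers $\sigma_i=(\tilde\zeta_i-\tau)/\gamma$ are positive and tend to zero. Fix $\gamma$ so large that
$$\tau+\gamma\sigma_i<\mu(\sigma_i),\qquad \tau+\gamma\bar\sigma>\mu(\bar\sigma),\qquad \sigma_i<\bar\sigma \tag{9}$$
for $i=0,\dots,k$ and each of the $M$ old crossings $\bar\sigma$. The first inequality can be met because its two sides tend to $\zeta_i$ and $\alpha_1$.

Consider an old crossing. By (9), when $\varepsilon=0$ the least eigenvalue of $H^+$ near $\bar\sigma$ is simple, with eigenvector $(v,0)$. So $\psi^+=\psi$ there, and the crossing persists for small $\varepsilon$.

Now consider $\sigma_i$. By (9), the least eigenvalue $\mu^+(\sigma,\varepsilon)$ of $H^+$ is simple and smooth near $(\sigma_i,0)$, and $\mu^+(\sigma,0)=\tau+\gamma\sigma$. A corresponding eigenvector is $\big(-\varepsilon(H-\mu^+I)^{-1}u,\,1\big)$. Hence
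$$\psi^+=\varepsilon\big[\gamma\sigma-b^{\mathsf T}(H-\mu^+I)^{-1}u\big].$$
At $\varepsilon=0$ the bracket equals $F(\tau+\gamma\sigma,1/\gamma)$, which has a simple zero at $\sigma_i$. For small $\varepsilon\ne0$ there is therefore a crossing near each $\sigma_i$. ∎

**Theorem 3.6** *Let $1\le m\le n$ and $\Delta>0$. There are data with $\operatorname{rank}A=m$ for which (3) has exactly two solutions, with different residuals, at each of $N(n,m)$ positive values of $\sigma$. Every exact path on $(0,\infty)$ jumps at all these values. If $m<n$, the data can be chosen so that $Ag=0$ and $B$ is positive definite on $\ker A$.*

*Proof* If $m<n$, start with $n-m$ variables, no constraints and any $g\ne0$. Applying Lemma 3.5 $m$ times gives
$$(n-m+1)+\dots+n=N(n,m)$$
crossings, with $A$ of full row rank and $Ag=0$. If $m=n$, start with the scalar data $B=0$, $A=g=1$, $c=-1$, which have a crossing at $\sigma=1$. Applying the lemma $n-1$ times gives $1+2+\dots+n=N(n,n)$ crossings.

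Let $\bar\sigma$ be the largest of these crossings. The function $\mu$ is nondecreasing, and $\mu'(\bar\sigma)>0$. If $m<n$, then $\mu$ is bounded above by the least eigenvalue $\mu_\infty$ of the quadratic form $B$ on $\ker A$. Hence $\mu(\bar\sigma)<\mu_\infty$.

Add a multiple of $I$ to $B$ so that $\mu(\bar\sigma)<0$, and also $\mu_\infty>0$ if $m<n$. Then scale $(g,c)$ down until $\|p\|<\Delta$ at each of the crossings. Lemmas 3.4 and 2.3 complete the proof. ∎

Appending zero rows to $A$ and $c$ covers Jacobians of deficient rank.

For $m<n$ and $0<t\le1$, the scaled data $(B,A,tg,tc)$ arise at the iterate $x=0$ of the quadratic program
$$\min_x\ t\,g^{\mathsf T}x+\tfrac12x^{\mathsf T}Bx\quad\text{s.t.}\quad tc+Ax=0 .$$
Since $Ag=0$, the least-squares multiplier at this iterate is $\lambda=0$. The unique solution of the program satisfies LICQ and the second-order sufficient condition, and lies at distance $O(t)$ from the iterate. All $N(n,m)$ jumps remain as $t\to0$, and their lengths tend to $2\Delta$.

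### 3.3 *Duality gaps of the CDT subproblem*

Let $\xi_{\min}=\min_{\|d\|\le\Delta}h(d)$ and $\varphi(\sigma)=\min_{\|d\|\le\Delta}q_\sigma(d)$. Since (3) has no duality gap, the Lagrangian dual value of (2) is
$$D(\xi)=\sup_{\sigma\ge0}\big\{\varphi(\sigma)-\tfrac12\sigma\xi^2\big\}.$$

**Corollary 3.7** *Let $\operatorname{rank}A=r$. The set of $\xi>\xi_{\min}$ for which the optimal value of (2) exceeds $D(\xi)$ is a union of at most $N(n,r)$ disjoint open intervals. This number is attained for all $1\le r\le n$.*

*Proof* We first recall how a gap is described (compare [1,5]). Since $\xi>\xi_{\min}$, the supremum is attained at some $\bar\sigma\geq0$. The function $\varphi$ is concave. By Danskin's theorem, its right and left derivatives at $\bar\sigma$ are $\frac12\xi_-^2$ and $\frac12\xi_+^2$, where $\xi_-$ and $\xi_+$ are the least and greatest residuals of solutions of (3). So $\xi_-\le\xi$, and also $\xi\le\xi_+$ if $\bar\sigma>0$.

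Every feasible point $d$ of (2) satisfies
$$q_0(d)\ge q_{\bar\sigma}(d)-\tfrac12\bar\sigma\xi^2\ge D(\xi).$$
Equality holds throughout exactly when $d$ solves (3) at $\bar\sigma$ and $\bar\sigma(h(d)-\xi)=0$. Thus there is a gap if and only if $\bar\sigma>0$ and no solution at $\bar\sigma$ has residual $\xi$. In that case the solution set is disconnected, so it consists of two points, and $\xi_-<\xi<\xi_+$.

Conversely, suppose that (3) has exactly two solutions at some $\bar\sigma>0$, with residuals $\xi_-<\xi_+$. For every $\xi\in(\xi_-,\xi_+)$, this $\bar\sigma$ attains the supremum, and there is a gap.

By Lemma 2.3, the intervals belonging to different $\bar\sigma$ are disjoint, and each such $\bar\sigma$ lies in the set $\Sigma$ of Theorem 3.3. This proves the bound. Theorem 3.6 shows that it is attained. ∎

## 4. Jumps of inexact steps

We now turn to the steps admitted by (4). For $\beta\in(0,1)$ and $R\ge1$, consider all dimensions, data, radii and compact intervals $\mathcal I\subset(0,\infty)$ such that
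$$0<\max_{\mathcal I}P\le R\min_{\mathcal I}P .$$
Let $J(\beta,R)$ be the supremum, over these instances, of the least number of jumps of a $\beta$-path on $\mathcal I$. The path may be chosen with full knowledge of the instance.

### 4.1 *Upper bounds*

The first bound below comes from piecewise constant paths, a device also used for convex problems [8]. For small $\beta$ one can do much better. The path starts well inside the ball and uses the remaining room to improve the step gradually.

**Lemma 4.1** *For every $\beta\in(0,1)$,*
$$J(\beta,R)\le1+\frac{2\ln R}{\ln(1/\beta)}. \tag{10}$$
*If $\beta\le1/8$, then also*
$$J(\beta,R)\le3+16\sqrt\beta\,\log_2R. \tag{11}$$

*Proof* The function $P$ is continuous and convex, because $G_\sigma(d)$ is affine in $\sigma$. Split $\mathcal I$ at a minimizer of $P$, with value $P_{\min}$, and allow one jump there. We treat each nondegenerate side separately. Parametrize it by the distance $t\in[0,T]$ from the minimizer, and write $G_t$ and $P(t)$ accordingly. Then $P(t)$ is nondecreasing.

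At $t=0$ the reduction is at most $P_{\min}$ on the ball. Since $G_t(u)$ is affine in $t$, we obtain
$$\|u\|\le\Delta,\ \ t>0,\ \ G_t(u)\ge P_{\min}\quad\Longrightarrow\quad t'\mapsto G_{t'}(u)\text{ is nondecreasing}. \tag{12}$$
This applies to every exact solution at $t>0$. A limit point $d_0$ of such solutions as $t\downarrow0$ therefore satisfies $G_t(d_0)\ge P_{\min}$ for all $t\in[0,T]$.

To prove (10), start with $d_0$. Whenever $P$ first reaches one of the values $\beta^{-k}P_{\min}$, $k=1,2,\dots$, switch to an exact solution and keep it until the next switch. By (12) this is a $\beta$-path. It has at most $\ln R/\ln(1/\beta)$ switches on each side.

Now let $\beta\le1/8$. Put $P_k=2^kP_{\min}/(2\beta)$ for $k\ge0$. Let $t_0<\dots<t_{K-1}$ be the first points at which $P$ reaches those levels that it attains, and put $t_K=T$. Since $P_0\ge4P_{\min}$, we have $K\le\log_2R$. We use $d_0$ before $t_0$, or everywhere if $K=0$.

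For $k<K$, call a point $u$ of the ball *$k$-good* if $G_{t_k}(u)\ge2\beta P_k$. We have $2\beta P_k\ge P_{\min}$, and $P\le2P_k$ on $[t_k,t_{k+1}]$. So by (12), a $k$-good point satisfies (4) throughout this interval. Let $d^*$ be an exact solution at $t_k$. We use two operations.

*Restart.* The inequality $G_{t_k}(d^*)\ge G_{t_k}(-d^*)$ gives $b^{\mathsf T}d^*\le0$. Hence
$$G_{t_k}(d^*/2)=\tfrac14P_k-\tfrac14b^{\mathsf T}d^*\ge2\beta P_k .$$
So $d^*/2$ is $k$-good and has norm at most $\Delta/2$.

*Move.* Let $u$ be $k$-good with $\|u\|\le(1-4\sqrt\beta)\Delta$. We claim that there is $u'$ such that the whole segment $[u,u']$ is $k$-good and
$$\|u'-u\|\le4\sqrt\beta\,\Delta,\qquad G_{t_k}(u')\ge4\beta P_k. \tag{13}$$
If $G_{t_k}(u)\ge4\beta P_k$, take $u'=u$. Otherwise $E:=P_k-G_{t_k}(u)\ge P_k/2$, and for some real $\kappa$,
$$G_{t_k}\big(u+\theta(d^*-u)\big)-G_{t_k}(u)=\kappa\theta(1-\theta)+E\theta^2 .$$
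Let $\theta$ run from $0$ to $2\sqrt\beta<1$ if $\kappa\ge0$, and from $0$ to $-2\sqrt\beta$ if $\kappa<0$. The right-hand side is then at least $E\theta^2$, which is at least $2\beta P_k$ at the endpoint. Since $\|d^*-u\|\le2\Delta$, the claim follows. If $k+1<K$, we can traverse the segment continuously during $[t_k,t_{k+1}]$. Its endpoint is $(k+1)$-good by (12) and (13).

After a restart there is room in the ball for $\lfloor1/(8\sqrt\beta)\rfloor$ moves. The point reached serves for one further interval, and no move is needed on the last interval. Consecutive restarts are thus at least $1/(8\sqrt\beta)$ intervals apart. Each side has at most $1+8\sqrt\beta K$ jumps, which gives (11). ∎

### 4.2 *Lower bounds*

Both lower bounds come from one family of instances. Let $n=m+1$, $\Delta=1$ and $d=(y,z)\in\mathbb R\times\mathbb R^m$. Given weights $w_j>0$, centres $a_j\in[-2,2]$ and $\Lambda>1$, define
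$$G_\sigma(y,z)=\sum_{j=1}^mw_j\big[2\Lambda z_j(y-a_j)-(1+\sigma\Lambda^{-j})\Lambda^2z_j^2\big]. \tag{14}$$
This is the model reduction of (3) with $c=0$ and $(Ad)_j=\sqrt{2w_j}\,\Lambda^{1-j/2}z_j$. The matrix $B$ has exactly one negative eigenvalue, since its $z$-block is positive definite and the Schur complement is negative. Because $c=0$, the function $P$ is nonincreasing.

Maximizing (14) over all $z\in\mathbb R^m$ gives
$$\Phi_\sigma(y)=\sum_jS_j(\sigma)(y-a_j)^2,\qquad S_j(\sigma)=\frac{w_j}{1+\sigma\Lambda^{-j}} .$$
Put $S=\sum_jS_j$. The first coordinate of any $\beta$-path must satisfy
$$|y(\sigma)|\le1,\qquad\Phi_\sigma(y(\sigma))\ge\beta P(\sigma). \tag{15}$$

In what follows, $o(1)$ refers to $\Lambda\to\infty$ with $m$, $w$ and $a$ fixed, and is uniform in $\sigma$. For $|y|\le1$, the maximizing $z$ has norm at most $3\sqrt m/\Lambda$. It is thus feasible whenever $y^2\le1-9m/\Lambda^2$. The functions $\Phi_\sigma$ are convex and uniformly Lipschitz on $[-1,1]$, so
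$$P(\sigma)=\max\{\Phi_\sigma(-1),\Phi_\sigma(1)\}+o(1)\ge S(\sigma)-o(1). \tag{16}$$

Let $\sigma_k=\Lambda^{k-1/2}$. Each $S_j$ is decreasing in $\sigma$, and
$$S_j(\sigma_k)=w_j+o(1)\ \ (j\ge k),\qquad S_j(\sigma_k)=o(1)\ \ (j<k). \tag{17}$$
For $\sigma\le\sigma_m$ we have $S\ge w_m/2$, so the errors above are also small relative to $S$.

**Lemma 4.2** *Let $\beta\in(0,1)$, $m\ge2$ and $\ell=\lfloor12/\sqrt\beta\rfloor+1$. There are an instance (14) and a compact interval on which $\max P/\min P\le10\cdot2^m$ and every $\beta$-path has at least $\lfloor(m-1)/\ell\rfloor$ jumps.*

*Proof* Take $w_j=2^{-j}$, $\mathcal I=[\sigma_1,\sigma_m]$ and $\delta=4/\ell$, so that $9\delta^2<\beta$. Let $a_1=2$, and let $a_j$ travel back and forth between $2$ and $-2$ in steps of length $\delta$. Let $\bar a(\sigma)$ and $V(\sigma)$ be the mean and variance of the $a_j$ under the weights $S_j/S$. Then
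$$\Phi_\sigma(y)=S\big[(y-\bar a)^2+V\big].$$
For $1\le k\le m$ and $\sigma\in[\sigma_{k-1},\sigma_k]$, monotonicity and (17) give
$$V+(\bar a-a_k)^2=\sum_j\frac{S_j}S(a_j-a_k)^2\le\delta^2\Big(2+\sum_{i\ge1}i^22^{-i}\Big)+o(1)=8\delta^2+o(1).$$
For large $\Lambda$, the left-hand side is thus at most $9\delta^2$.

By (16), we then have $\Phi_\sigma(\bar a)=SV<\beta P(\sigma)$ on $\mathcal I$ for large $\Lambda$. So (15) implies that $y(\sigma)-\bar a(\sigma)$ never vanishes. Also $|\bar a(\sigma_k)-a_k|<1$. For $k=1,1+\ell,1+2\ell,\dots$, the continuous function $\bar a$ is therefore alternately greater than $1$ and less than $-1$ near $\sigma_k$. The sign of $y-\bar a$ alternates between these neighbourhoods, so the path has a jump strictly between any two consecutive such $\sigma_k$.

Finally, $P(\sigma_1)\le9\sum_jw_j\le9$ and $P(\sigma_m)\ge2^{-m}-o(1)$. This gives the bound on the ratio. ∎

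**Lemma 4.3** *Let $\beta\in(1/2,1)$, $m\ge3$ and $R>\beta^{-(m-2)}$. There are an instance (14) and a compact interval on which $\max P/\min P\le R$ and every $\beta$-path has at least $m-2$ jumps.*

*Proof* Choose $\omega\in(0,\beta)$ with $\omega^{-(m-2)}<R$. Take $\mathcal I=[\sigma_1,\sigma_{m-1}]$, $a_j=(-1)^j$ and
$$w_j=\omega^j-\omega^{j+2}\ \ (j\le m-2),\qquad w_j=\omega^j\ \ (j=m-1,m).$$
Then $w_k+w_{k+2}+\dots=\omega^k$ for every $k\le m$.

We have $\Phi_\sigma(0)=S$ and $\Phi_\sigma(1)+\Phi_\sigma(-1)=4S$. Since $\beta>1/2$, (16) gives $\Phi_\sigma(0)<\beta P(\sigma)$ on $\mathcal I$ for large $\Lambda$. So $y(\sigma)$ never vanishes.

For $1\le k\le m-1$, (17) gives
$$\Phi_{\sigma_k}(-a_k)=4\omega^k+o(1),\qquad\Phi_{\sigma_k}(a_k)=4\omega^{k+1}+o(1).$$
Hence $P(\sigma_k)=4\omega^k+o(1)$, and $\max P/\min P\le R$ for large $\Lambda$. Since $\omega<\beta$, we also have $\Phi_\sigma(a_k)<\beta P(\sigma)$ near $\sigma_k$. By convexity, the same inequality holds on the segment from $0$ to $a_k$. Thus (15) forces $y(\sigma)$ to have the sign of $-a_k$ near $\sigma_k$. The path therefore jumps in each of the $m-2$ intervals $(\sigma_k,\sigma_{k+1})$. ∎

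Together the three lemmas give the main result of this section.

**Theorem 4.4** *For all $\beta\in(0,1)$ and $R\ge1$,*
$$\frac1{20}\,\frac{\sqrt\beta\,\ln R}{1-\beta}-2\ \le\ J(\beta,R)\ \le\ 24\,\frac{\sqrt\beta\,\ln R}{1-\beta}+3 .$$

*Proof* Write $\Gamma=\sqrt\beta\,\ln R/(1-\beta)$. We use the elementary inequalities
$$1-\beta\le\ln(1/\beta)\le(1-\beta)/\sqrt\beta .$$
If $\beta\le1/8$, then (11) gives $J\le3+24\Gamma$, because $16/\ln2<24$. If $\beta>1/8$, then (10) gives $J\le1+2\sqrt8\,\Gamma$.

For the lower bound, first let $\beta\le1/2$. If $R\ge40$, apply Lemma 4.2 with $m=\lfloor\log_2(R/10)\rfloor$. Since $\ell\le13/\sqrt\beta$ and $m-1\ge\log_2R-6$, we get
$$J\ge\frac{\sqrt\beta}{13}\log_2R-2\ge\frac\Gamma{20}-2 .$$
If $R<40$, these lower bounds are negative and hold trivially.

Now let $\beta>1/2$, and let $K$ be the largest integer with $\beta^{-K}<R$. Then $J\ge K$, by Lemma 4.3 with $m=K+2$ if $K\ge1$, and trivially otherwise. Finally, $K\ge\ln R/\ln(1/\beta)-1\ge\Gamma-1$. ∎

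## 5. A worked example

The value $N(2,1)=2$ can be checked by hand. Take
$$B=\begin{pmatrix}1&2\\2&-5\end{pmatrix},\qquad A=(0\ \ 1),\qquad g=\begin{pmatrix}6\\0\end{pmatrix},\qquad c=1,\qquad\Delta=3 .$$
Here $Ag=0$, and $B$ is positive definite on $\ker A$. Substitution in (5) verifies Table 1.

Table 1. The two jumps of the example.

| $\sigma$ | $\nu$ | Solutions of (3) | Residuals | Optimal value |
|---|---|---|---|---|
| $3$ | $3$ | $(-12/5,\,9/5)$ and $(0,-3)$ | $14/5$ and $2$ | $-33/2$ |
| $6$ | $1$ | $(0,-3)$ and $(-3,0)$ | $2$ and $1$ | $-21/2$ |

Every exact path on $(0,\infty)$ jumps at $\sigma=3$ and $\sigma=6$. By Corollary 3.7 and its proof, the CDT subproblem with $\xi>0$ has a duality gap exactly for $\xi\in(1,2)\cup(2,14/5)$.

## 6. Conclusions

We have counted the jumps of the ALTR trial step as the penalty parameter varies at a fixed iterate. For exact steps the worst case is $nr-r(r-1)/2$, and the same number counts the duality gap intervals of the CDT subproblem. For steps satisfying (4), Theorem 4.4 gives the worst case in terms of $\beta$ and the range of the optimal reduction, up to absolute constants. No fixed $\beta>0$ gives a bound that is uniform over all instances, even at feasible iterates where $B$ has one negative eigenvalue.

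Our constructions use widely separated scales, so they say nothing about typical instances. They also do not affect the convergence theory of [16], which needs no continuity in $\sigma$. One question remains open. For fixed $\beta<1$ and no restriction on $R$, Lemma 4.2 and Theorem 3.3 show that the worst-case number of forced jumps grows at least linearly and at most quadratically in $n$. We have not determined its order.
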